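# Learning Bayesian Network Densities with Conditional Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the density of a Bayesian network with $n$ binary nodes and in-degree $d$ can be learned when the graph is unknown. From independent samples this is believed to take time $n^{\Omega(d)}$. We determine whether conditional queries, also known as subcube conditioning, remove this barrier.

They do if every table entry is at least $\gamma$. In time $\mathrm{poly}(n,2^d,1/\gamma,1/\epsilon)$ we learn the probability of every assignment within a factor $e^{\pm\epsilon}$, without faithfulness, a known order or a bound on the number of children. For decision tree, linear, noisy-OR and logistic tables of unbounded in-degree, we learn the log-likelihood in polynomial time under any test distribution.

They do not if the tables may contain zeros. We give an $n^{O(d)}$ algorithm for this case and prove that its exponent is optimal up to a constant factor, assuming that juntas are hard to learn from random examples. The lower bound holds even if the learner knows the order and receives exact probabilities.

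## 1 Introduction

**Motivation.** A Bayesian network of in-degree $d$ has at most $n2^d$ parameters, and $\tilde O(n2^d/\epsilon^2)$ samples determine its distribution (Canonne et al., 2017). The difficulty is computational. A single node may be a noisy parity of $d$ others, and all known methods then need time $n^{\Omega(d)}$. In supervised learning, membership queries remove this obstacle. Their counterpart for distributions is the conditional query, in which the learner fixes some variables and observes another. This is the interface of a diagnostic system or a masked generative model. We ask whether it allows a Bayesian network to be learned in time polynomial in its size.

**Related work.** One line of work uses *independent samples*. Abbeel et al. (2006) learn positive networks of bounded in-degree and out-degree as factor graphs. Klivans and Meka (2017) learn Markov random fields of order $t$ in time $n^{O(t)}$, with a further exponential dependence on the total interaction strength at a node. That strength can be $\Theta(n)$ for a node with many children. Narasimhan and Bilmes (2004) handle treewidth $k$ in time $n^{O(k)}$. Choo et al. (2024) and A. Bhattacharyya et al. (2024) give algorithms for known tree and chordal skeletons.

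A second line uses *richer access*. Gaitonde et al. (2025) avoid the parity barrier for bounded-degree Markov random fields by observing Glauber dynamics. Subcube conditioning (Canonne et al., 2015; R. Bhattacharyya and Chakraborty, 2018) gives fast algorithms for junta distributions (Chen et al., 2021) and decision tree distributions (Blanc et al., 2023). Related queries suffice for low-rank sequence models in a known order (Kakade et al., 2023; Liu and Moitra, 2025; Golowich et al., 2025).

The closest result is by Barik and Honorio (2019). They use conditional queries to recover the graph of a faithful network whose tables are sums of low-order terms, provided that a Fourier test separates terminal from non-terminal nodes. We use two of their techniques: successive deletion of terminal nodes, and sparse Fourier recovery from uniformly random assignments. To our knowledge, neither a $\mathrm{poly}(n,2^d)$ algorithm nor evidence against one was known for general tables.

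**Contribution.** For positive tables, we show that conditional queries give a multiplicative estimate of the probability of *any* assignment, however unlikely. We delete nodes greedily, in an order that depends on the assignment. The deleted nodes need not be terminal, so no identifiability condition is required. Learning then becomes a question about the log-density, which is Fourier sparse or close to low rank.

For tables with zeros, we construct networks whose entire support can be listed. All conditional queries can be answered from the list, but compressing the list is as hard as learning juntas. Table 1 summarizes the results.

**Table 1.** Learning with an unknown graph. Dependence on $\epsilon$ is omitted.

| Result | Access | Networks | Guarantee | Time |
|---|---|---|---|---|
| Narasimhan and Bilmes | samples | treewidth $k$ | KL divergence | $n^{O(k)}$ |
| Barik and Honorio | queries | faithful, additive tables, Fourier test | graph | $\mathrm{poly}(n)$ |
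| Theorem 1 | queries | positive, in-degree $d$ | every assignment | $\mathrm{poly}(n,2^d,1/\gamma)$ |
| Corollary 1 | queries | positive, treewidth $k$ | every assignment, outputs a network | $\mathrm{poly}(n,2^k,1/\gamma)$ |
| Theorem 2 | queries | positive, $s$-compact | most test points | $\mathrm{poly}(n,s,1/\gamma)$ |
| Theorem 3 | queries | in-degree $d$ | $\ell_1$ distance | $n^{O(d)}$ |
| Corollary 2 | queries | in-degree $d$ | conditional lower bound | $n^{\Omega(d)}$ |

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. For $x\in\{0,1\}^n$, we write $x_A$ for its restriction to $A\subseteq[n]$, and $x_{\le t}$, $x_{>t}$ for its prefixes and suffixes. The numbering of the nodes is arbitrary.

**Definition 1 (Bayesian network).** A Bayesian network is a directed acyclic graph on $[n]$ with parent sets $\pi(i)$, together with a distribution
$$P(x)=\prod_{i=1}^n P(x_i\mid x_{\pi(i)}).$$
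Its in-degree is $\max_i|\pi(i)|$. It is *$\gamma$-positive* if every table entry $P(x_i\mid x_{\pi(i)})$ is at least $\gamma>0$. The *family* of $i$ is $\{i\}\cup\pi(i)$. The *moral graph* joins any two nodes in a common family, and the treewidth of the network is that of its moral graph.

**Definition 2 (Compact network).** A network is *$s$-compact* if each function $x\mapsto P(X_i=1\mid x_{\pi(i)})$ has one of the following forms:

1. a decision tree with at most $s$ leaves;
2. an affine function;
3. a noisy-OR, $1-\lambda_0\prod_j\lambda_j^{x_j}$;
4. a logistic function $1/(1+e^{-z(x)})$ with $z$ affine.

Different nodes may have different forms, and the in-degree is unrestricted.

**Definition 3 (Hypotheses).** An *evaluator* is a program that computes a nonnegative function $\tilde P$. A *sampler* is a program that draws from a distribution $\tilde P$. The error of either is $\sum_x|\tilde P(x)-P(x)|$.

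This distinction is due to Kearns et al. (1994).

Every $F:\{0,1\}^n\to\mathbb R$ has a Fourier expansion $F=\sum_S\hat F(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The *rank of $F$ at $t$* is the rank of the matrix with rows $x_{\le t}$, columns $x_{>t}$ and entries $F(x)$. We say that $F$ has *$\eta$-rank at most $m$* if, for each $t\in[n]$, some function $F_t$ has rank at most $m$ at $t$ and satisfies $\|F-F_t\|_\infty\le\eta$.

Throughout, $\epsilon\in(0,1)$, and the learner knows the relevant bounds among $d,k,s,\gamma$. Logarithms and exponentials are computed to polynomially many bits, and we suppress the rounding errors.

## 3 Method and Theoretical Analysis

We begin with the access model and the hardness assumption.

**Assumption 1 (Conditional queries).** Given $i$, a set $A\subseteq[n]\setminus\{i\}$ and values $x_A$, an oracle returns a fresh sample from $P(X_i\mid X_A=x_A)$. It returns $\bot$ if $P(X_A=x_A)=0$.

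At most $n$ calls produce a full sample conditioned on a subcube, so this is equivalent to subcube conditioning.

For $g:\{0,1\}^k\to\{0,1\}$, the *junta problem for $g$* is the following. A tuple $I$ of $k$ distinct indices in $[n]$ is hidden. Given independent examples $(x,g(x_I))$ with $x$ uniform, output some index of $I$ with probability at least $2/3$. We call $g$ *balanced* if it equals one on exactly half of its inputs.

**Assumption 2 (Hardness of juntas).** There are $c>0$ and balanced functions $g_k$ such that, for every sufficiently large $k$, no randomized algorithm solves the junta problem for $g_k$ in time $O(n^{ck})$.

The standard candidate is the parity of half of the inputs added modulo two to the majority of the others (Blum et al., 1993). Valiant's (2015) algorithm for general juntas takes time about $n^{0.6k}$. Only Corollary 2 uses Assumption 2.

### 3.1 Problem Description

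**Problem 1.** Given conditional queries to a Bayesian network of in-degree $d$ with an unknown graph, can its density be learned in time $\mathrm{poly}(n,2^d,1/\epsilon)$?

We show that the answer is yes when the table entries are at least inverse polynomial. Under Assumption 2 the answer is no in general, and the complexity is $n^{\Theta(d)}$.

### 3.2 Theoretical Result

**Analyzing the chain rule.** Sparse Fourier recovery needs the value of $\ln P$ at points that are not typical for $P$. The chain rule in an arbitrary order does not provide it.

For example, let a uniform root have $n-1$ children. Each child equals one with probability $1/2$ if the root is zero and $3/4$ otherwise. Given that half of the children are one, the odds that the root is one are $(3/4)^{(n-1)/2}$. Estimating this factor by sampling takes exponential time, although the network is $1/4$-positive.

The next lemma shows that a large factor is always available, whichever nodes have already been deleted.

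**Lemma 1.** *Let the network be $\gamma$-positive. For every nonempty $W\subseteq[n]$ there is $i\in W$ such that $P(x_i\mid x_{W\setminus\{i\}})\ge\gamma$ for all $x$.*

**Analyzing the log-density.** The log-density is simple in ways that do not depend on the topological order.

**Lemma 2.** *Let the network be $\gamma$-positive, and put $F=\ln P$.*

*(a) If the in-degree is at most $d$, then $F$ has at most $n2^{d+1}$ nonzero Fourier coefficients. Each is indexed by a subset of a family.*

*(b) If the network is $s$-compact and $\eta\in(0,1)$, then $F$ has $\eta$-rank at most*
$$m(\eta)=2n\max\{s,(J+1)^2\},\qquad J=\Big\lceil\frac1\gamma\ln\frac{n}{\gamma\eta}\Big\rceil .$$

To extrapolate from noisy values, we use a leave-one-out consequence of the existence of barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 3.** *Let $Y,Y_1,\dots,Y_K$ be i.i.d. random vectors in a real vector space of dimension at most $m$. With probability at least $1-m/(K+1)$, we have $Y=\sum_i\alpha_iY_i$ for some $\alpha$ with $\|\alpha\|_1\le m$.*

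All proofs are in Appendix A.

### 3.3 Algorithm

The first algorithm turns conditional queries into values of $F=\ln P$.

> **Algorithm 1: getLogProbability$(x,\eta,\delta)$**
>
> 1. Set $W=[n]$, $\ell=0$ and $\tau=\gamma\eta/(2n)$.
> 2. While $W\neq\emptyset$:
>    - For each $i\in W$, let $\hat q_i$ be the empirical value of $P(x_i\mid x_{W\setminus\{i\}})$ from $\lceil\ln(2n^2/\delta)/(2\tau^2)\rceil$ fresh queries.
>    - Choose $i$ with the largest $\hat q_i$, aborting if it is zero. Add $\ln\hat q_i$ to $\ell$ and delete $i$ from $W$.
> 3. Return $\ell$.

The second is the search of Kushilevitz and Mansour (1993), run on these values. For $\beta\subseteq[j]$, let
$$w_j(\beta)=\sum_{S:\,S\cap[j]=\beta}\hat F(S)^2 .$$

> **Algorithm 2: getPolynomial$(d,\epsilon)$**
>
> 1. Set $r=n2^{d+1}$, $\theta=\epsilon/r$ and $\mathcal L_0=\{\emptyset\}$.
> 2. For $j=1,\dots,n$:
>    - For each $\alpha\in\mathcal L_{j-1}$ and $\beta\in\{\alpha,\alpha\cup\{j\}\}$, estimate $w_j(\beta)$ within $\theta^2/4$.
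>    - Put $\beta$ in $\mathcal L_j$ if its estimate is at least $\theta^2/2$. Abort if $|\mathcal L_j|>r$.
> 3. For each $S\in\mathcal L_n$, compute an estimate $c_S$ of $\hat F(S)$ within $\theta$.
> 4. Return $\tilde F=\sum_{S\in\mathcal L_n}c_S\chi_S$.

The third algorithm learns a function of low $\eta$-rank under a test distribution $D$. With exact values one would multiply transition matrices, as in Beimel et al. (2000), but this can amplify noise exponentially. We instead keep the coefficients bounded through a convex program, an idea used by Liu and Moitra (2025) and Golowich et al. (2025).

> **Algorithm 3: getPredictor$(D,m,\eta,\epsilon)$**
>
> 1. Set $K=\lceil20nm/\epsilon\rceil$. Draw $a^1,\dots,a^K,b^1,\dots,b^K$ independently from $D$.
> 2. Use Algorithm 1 to store an estimate $F^\circ$ of $F$, within $\eta$, at every point $(a^i_{<t},\sigma,b^j_{>t})$ with $t\in[n]$, $\sigma\in\{0,1\}$ and $i,j\in[K]$.
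> 3. Return the following predictor. On input $x$, set $\alpha_0=(1,0,\dots,0)$. By linear programming, find $\alpha_1,\dots,\alpha_n\in\mathbb R^K$ with $\|\alpha_t\|_1\le m$ such that, for all $t\in[n]$ and $j\in[K]$,
> $$\Big|\sum_i\alpha_{t-1,i}F^\circ(a^i_{<t},x_t,b^j_{>t})-\sum_i\alpha_{t,i}F^\circ(a^i_{\le t},b^j_{>t})\Big|\le6m\eta. \tag{1}$$
> Output $\tilde F(x)=\sum_i\alpha_{n,i}F^\circ(a^i)$, or zero if the program is infeasible.

## 4 Analysis in the Finite Sample Regime

### 4.1 With Positive Tables

**Number of queries.** We first bound the cost of one value of the log-density.

**Lemma 4.** *Let the network be $\gamma$-positive, let $x$ be arbitrary, and let $\eta,\delta\in(0,1/2]$. Algorithm 1 makes $O(n^4\gamma^{-2}\eta^{-2}\log(n/\delta))$ queries. With probability at least $1-\delta$, its output is within $\eta$ of $\ln P(x)$.*

**General tables.** Combining this with Fourier sparsity gives a guarantee at every point.

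**Theorem 1.** *For every $\gamma$-positive network of in-degree at most $d$, Algorithm 2 runs in time $\mathrm{poly}(n,2^d,1/\gamma,1/\epsilon)$. With probability at least $2/3$, its output satisfies*
$$e^{-\epsilon}P(x)\le e^{\tilde F(x)}\le e^{\epsilon}P(x)\qquad\text{for all }x\in\{0,1\}^n,$$
*and every set in the Fourier support of $\tilde F$ lies inside a family.*

The output is thus a Markov random field on a subgraph of the moral graph. Its conditional probabilities are within a factor $e^{\pm2\epsilon}$ of the true ones, even for exponentially unlikely evidence.

**Corollary 1.** *For every $\gamma$-positive network of treewidth at most $k$, one can find in time $\mathrm{poly}(n,2^k,1/\gamma,1/\epsilon)$, with probability at least $2/3$, a Bayesian network of in-degree at most $2k+1$ whose probabilities are all within a factor $e^{\pm2\epsilon}$ of those of $P$.*

This gives polynomial time for positive polytrees of logarithmic in-degree, a class that contains the noisy parities of logarithmically many variables.

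**Compact tables.** For compact networks the dependence on in-degree disappears. The guarantee now concerns most points of a test distribution, which may be $P$ itself.

**Theorem 2.** *Let the network be $\gamma$-positive and $s$-compact, and let $D$ be any distribution on $\{0,1\}^n$ from which samples are available. For suitable $m$ and $\eta$, Algorithm 3 and its predictor run in time $\mathrm{poly}(n,s,1/\gamma,1/\epsilon)$. With probability at least $2/3$,*
$$\Pr_{x\sim D}\big[\,|\tilde F(x)-\ln P(x)|>\epsilon\,\big]\le\epsilon .$$

### 4.2 With Arbitrary Tables

**Upper bound.** Without positivity, we can still estimate the probabilities of typical points and extrapolate from them. The evaluator returns zero wherever it cannot certify the extrapolation.

**Theorem 3.** *For every network of in-degree at most $d$, an evaluator with error at most $\epsilon$ can be learned from conditional queries, with probability at least $2/3$. Learning and evaluation both take time $\mathrm{poly}((2n)^{d+1},1/\epsilon)$.*

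**Lower bound.** We say that a learner *has complexity $T$* on a class if it stops within $T$ steps and outputs a program whose length and running time are at most $T$. For every network in the class, with probability at least $2/3$, this program must be a sampler or an evaluator with error at most $1/20$. We also accept evaluators that have this error only after multiplication by an unknown positive constant.

**Theorem 4.** *Suppose a learner has complexity $T\le2^{n-5}$ on networks with $3n^2$ nodes and in-degree at most $2k+1$. Then the junta problem on $n$ variables for any balanced $g:\{0,1\}^k\to\{0,1\}$ can be solved in time $(2^knT)^{C}$, where $C$ is an absolute constant. This holds even if the learner is given a topological order and may ask for the exact probability of any partial assignment.*

The networks in the proof contain the pseudorandom tree of Damgård and Nielsen (2002), a relative of the construction of Goldreich et al. (1986). Its useful feature is that every intermediate value may be revealed, as a fully observed network requires. The secret lies in the parent sets. Angluin and Kharitonov (1995) proved results in the same spirit for membership queries, using signatures.

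**Corollary 2.** *Under Assumption 2, there is $c'>0$ such that, for every sufficiently large $d$, no learner with conditional queries has complexity $O(n^{c'd})$ on networks with $n$ nodes and in-degree at most $d$.*

**Concluding Remarks.** Conditional queries make density learning polynomial in the size of the network when its entries are at least inverse polynomial. For unrestricted tables the complexity is $n^{\Theta(d)}$, conditional on the hardness of juntas. Our algorithms return samplers only in the setting of Corollary 1, and Theorem 2 does not control the predictor away from the test distribution. We leave open whether samplers can be learned for all positive networks, and whether the dependence on $1/\gamma$ can be made logarithmic.

## Appendix A: Detailed Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Fix a topological order. Let $i$ be the last node of $W$ in this order, and let $U$ be the set of all nodes that precede $i$. Then $W\setminus\{i\}\subseteq U$, and
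$$P(X_i=x_i\mid X_U)=P(X_i=x_i\mid X_{\pi(i)})\ge\gamma .$$
The probability $P(x_i\mid x_{W\setminus\{i\}})$ is the conditional expectation of this quantity given $X_{W\setminus\{i\}}=x_{W\setminus\{i\}}$. Hence it is at least $\gamma$. ∎

### A.2 Proof of Lemma 2

(a) The function $F$ is a sum of $n$ functions, each depending on one family. A family has at most $2^{d+1}$ subsets.

(b) Put $Q_{i,\sigma}(x)=P(X_i=\sigma\mid x_{\pi(i)})$, so that
$$F(x)=\sum_{i=1}^n\sum_{\sigma\in\{0,1\}}\mathbf 1[x_i=\sigma]\,\ln Q_{i,\sigma}(x).$$
Fix $t$; all ranks below are at $t$. Multiplication by $\mathbf 1[x_i=\sigma]$ does not increase rank, and only $n$ of the indicators are nonzero at any $x$. It therefore suffices to approximate each $\ln Q_{i,\sigma}$ within $\eta/n$ by a function of rank at most $\max\{s,(J+1)^2\}$.

For a decision tree, $\ln Q_{i,\sigma}$ is a linear combination of at most $s$ leaf indicators. Each is a conjunction and has rank at most one.

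For an affine or noisy-OR table, put $G=Q_{i,\sigma}$. For a logistic table, put $G=\gamma/Q_{i,\sigma}=\gamma(1+e^{\pm z})$. In each case $G$ takes values in $[\gamma,1]$ and is a sum $G_1+G_2$ of two functions of rank at most one. Also, $\ln Q_{i,\sigma}$ equals $\ln G$ or $\ln\gamma-\ln G$. The Taylor series of the logarithm gives
$$\Big|\ln G+\sum_{j=1}^J\frac{(1-G)^j}{j}\Big|\le\frac{(1-\gamma)^{J+1}}{\gamma}\le\frac\eta n .$$
So $\ln Q_{i,\sigma}$ is within $\eta/n$ of a polynomial of degree $J$ in $G$. Such a polynomial is a linear combination of the functions $G_1^aG_2^b$ with $0\le a,b\le J$, each of rank at most one. ∎

### A.3 Proof of Lemma 3

Fix the values of all $K+1$ vectors. Call one of them *exceptional* if it is not a linear combination of the others with coefficients of $\ell_1$ norm at most $m$.

Among the vectors, choose a basis of their span whose determinant, in fixed coordinates on the span, is largest in absolute value. By Cramer's rule, every other vector has all its coefficients in $[-1,1]$ in this basis. Thus only basis vectors can be exceptional, and there are at most $m$ of them. By exchangeability, $Y$ is exceptional with probability at most $m/(K+1)$. ∎

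### A.4 Proof of Lemma 4

The algorithm forms at most $n^2$ estimates, which gives the query bound. Conditionally on the past, Hoeffding's inequality shows that each estimate is within $\tau$ of its mean, except with probability $\delta/n^2$. Suppose all of them are.

Consider one round, and let $q$ and $\hat q$ be the true and empirical probabilities of the chosen node. By Lemma 1, $\hat q\ge\gamma-\tau$, and hence $q\ge\gamma-2\tau$. Since $\tau\le\gamma/4$, both are at least $\gamma/2$. Therefore
$$|\ln\hat q-\ln q|\le2\tau/\gamma=\eta/n .$$
The true factor in this round is $P(x_W)/P(x_{W\setminus\{i\}})$. These factors multiply to $P(x)$ for every deletion order. Summing the $n$ errors completes the proof. ∎

### A.5 Proof of Theorem 1

**Cost of the estimates.** Let $y,y'\in\{0,1\}^j$ and $z\in\{0,1\}^{n-j}$ be independent and uniform. For fixed $z$,
$$\mathbb E_y[F(y,z)\chi_\beta(y)]=\sum_{S\cap[j]=\beta}\hat F(S)\chi_{S\setminus[j]}(z).$$
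Squaring and applying Parseval's identity gives
$$w_j(\beta)=\mathbb E\big[F(y,z)F(y',z)\chi_\beta(y)\chi_\beta(y')\big].\tag{2}$$

We have $|F|\le B:=1+n\ln(1/\gamma)$. Evaluate $F$ by Algorithm 1 with $\eta=\theta^2/(24B)$. This changes each product in (2) by at most $2B\eta+\eta^2\le\theta^2/8$.

Algorithm 2 needs at most $3nr$ estimates. By Hoeffding's inequality, $O(B^4\theta^{-4}\log(nr))$ draws per estimate make all sampling errors in (2) at most $\theta^2/8$, with probability at least $9/10$. The same number of draws estimates every required $\hat F(S)=\mathbb E[F\chi_S]$ within $\theta$, also with probability at least $9/10$.

Choose $\delta$ so that all calls to Algorithm 1 succeed with probability at least $9/10$. The total time is polynomial, and all estimates have the required accuracy with probability at least $2/3$.

**Correctness.** Suppose the estimates are accurate. A set $\beta$ with $w_j(\beta)=0$ is never kept. By Lemma 2(a), at most $r$ sets have positive weight at each level, so the algorithm does not abort. For the same reason, $\mathcal L_n$ is contained in the Fourier support of $F$. This proves the claim about families.

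If $|\hat F(S)|\ge\theta$, then $w_j(S\cap[j])\ge\theta^2$ for all $j$, so $S\in\mathcal L_n$. Each of the at most $r$ nonzero coefficients is therefore reproduced within $\theta$, whether it is estimated or dropped. All other coefficients of $\tilde F$ are zero. Hence $\|\tilde F-F\|_\infty\le r\theta=\epsilon$. ∎

### A.6 Proof of Corollary 1

Families are cliques of the moral graph, so the in-degree is at most $k$. Apply Theorem 1 and put $\tilde P=e^{\tilde F}/Z$, where $Z=\sum_xe^{\tilde F(x)}$. Since $Z\in[e^{-\epsilon},e^\epsilon]$, the ratio $\tilde P/P$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$.

Join two nodes if they occur together in a term of $\tilde F$. This gives a subgraph of the moral graph, so its treewidth is at most $k$. For such a graph, Korhonen (2021) finds a tree decomposition of width at most $2k+1$ in time $2^{O(k)}n$.

Variable elimination along this decomposition takes time $2^{O(k)}\mathrm{poly}(n)$. It gives the conditional distribution of each variable given those eliminated later, and this distribution depends on at most $2k+1$ of them. These conditionals form the required network. ∎

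### A.7 Proof of Theorem 2

Let $m(\eta)$ be as in Lemma 2(b). Choose the largest $\eta\in\{1/2,1/4,\dots\}$ with $13n\,m(\eta)^2\eta\le\epsilon$, and put $m=m(\eta)$. Since $m(\eta)$ is polynomial in $n,s,1/\gamma$ and $\ln(1/\eta)$, both $m$ and $1/\eta$ are polynomial in $n,s,1/\gamma,1/\epsilon$. This gives the time bound.

By Lemma 4, we can ensure that all stored values are within $\eta$ of $F$ with probability at least $9/10$. Suppose they are, and let $F_1,\dots,F_n$ be the low-rank approximations of $F$.

Call $x$ *good* if the following hold for every $t\in[n]$.

1. Row $x_{\le t}$ of $F_t$ is a combination of its rows $a^i_{\le t}$, with coefficients of $\ell_1$ norm at most $m$.
2. Column $x_{>t}$ of $F_t$ is a combination of its columns $b^j_{>t}$, with coefficients of $\ell_1$ norm at most $m$.

By Lemma 3, the expected $D$-mass of the points that are not good is at most $2nm/(K+1)\le\epsilon/10$. By Markov's inequality, this mass is at most $\epsilon$ with probability at least $9/10$. It remains to show that the predictor is accurate at every good $x$.

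**The program is feasible.** Take $\alpha_t$ to be the coefficients in condition 1. For every suffix $y$,
$$\Big|\sum_i\alpha_{t,i}F(a^i_{\le t},y)-F(x_{\le t},y)\Big|\le(m+1)\eta .$$
This also holds for $t=0$, where all prefixes are empty. Replacing $F$ by $F^\circ$ in the sum adds at most $m\eta$. Both sums in (1) are therefore within $3m\eta$ of $F(x_{\le t},b^j_{>t})$, and (1) holds.

**Every solution is accurate.** Let $\alpha_1,\dots,\alpha_n$ be any solution, and define
$$\Delta_t(y)=\sum_i\alpha_{t-1,i}F_t(a^i_{<t},x_t,y)-\sum_i\alpha_{t,i}F_t(a^i_{\le t},y).$$
At stored points, $|F_t-F^\circ|\le2\eta$. Thus (1) gives $|\Delta_t(b^j_{>t})|\le10m\eta$ for every $j$. The value $\Delta_t(y)$ is a fixed linear functional of column $y$ of $F_t$. Condition 2 therefore gives $|\Delta_t(x_{>t})|\le10m^2\eta$.

Put $e_t=\sum_i\alpha_{t,i}F(a^i_{\le t},x_{>t})$. The difference $e_{t-1}-e_t$ is obtained from $\Delta_t(x_{>t})$ by replacing $F_t$ with $F$. Hence
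$$|e_{t-1}-e_t|\le10m^2\eta+2m\eta\le12m^2\eta .$$
Finally, $e_0=F(x)$ and $|e_n-\tilde F(x)|\le m\eta$. It follows that $|\tilde F(x)-F(x)|\le13nm^2\eta\le\epsilon$. ∎

### A.8 Proof of Theorem 3

We may assume $n\ge d+1$. Write $P(x)=\prod_{|S|=d+1}\psi_S(x_S)$ with $\psi_S\ge0$. Let $\Phi(x)$ be the vector of all indicators $\mathbf 1[x_S=u]$, for $|S|=d+1$ and $u\in\{0,1\}^S$. Its dimension is $m=2^{d+1}\binom n{d+1}$. Put
$$K=\lceil20m/\epsilon\rceil,\qquad\eta=\frac{\epsilon}{4m},\qquad\beta=\frac1{10nK}.$$

**Training.** Draw $x^1,\dots,x^K$ from $P$. For each coordinate $t$, a sample has $P(x_t\mid x_{<t})<\beta$ with probability at most $\beta$. So with probability at least $9/10$, all $nK$ of these conditional probabilities are at least $\beta$.

Estimate all of them within $\beta\eta/(2n)$, with total failure probability at most $1/10$. Each logarithm is then accurate within $\eta/n$. Summing the logarithms gives values $\ell_i$ with $|\ell_i-\ln P(x^i)|\le\eta$.

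**Evaluation.** Given $x$, use linear programming to find $\alpha$ with
$$\Phi(x)=\sum_i\alpha_i\Phi(x^i),\qquad\|\alpha\|_1\le m.\tag{3}$$
Return $\tilde P(x)=\exp(\sum_i\alpha_i\ell_i)$, or zero if (3) is infeasible.

**Correctness.** Suppose (3) is feasible. Every pattern $(S,u)$ that occurs in $x$ must then occur in some sample, so $\psi_S(u)>0$. Hence $P(x)>0$.

Define $\lambda_{S,u}=\ln\psi_S(u)$ when $\psi_S(u)>0$, and $\lambda_{S,u}=0$ otherwise. On the support of $P$ we have $\ln P=\langle\lambda,\Phi\rangle$. By (3), $\ln P(x)=\sum_i\alpha_i\ln P(x^i)$. Therefore $|\ln\tilde P(x)-\ln P(x)|\le m\eta=\epsilon/4$, and the feasible points contribute at most $e^{\epsilon/4}-1\le\epsilon/2$ to the error.

The infeasible points contribute exactly their $P$-mass. By Lemma 3 its expectation is at most $\epsilon/20$, so it is at most $\epsilon/2$ with probability at least $9/10$. The three failure probabilities sum to less than $1/3$. ∎

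### A.9 Proof of Theorem 4

Let $L$ be the least integer with $M:=2^L\ge8(T+3)$. Then $L\le n$ and $M\le64T$.

**Step 1: Arrays and their distributions.** An *array* $z$ assigns a vector $z(r)\in\{0,1\}^n$ to every binary string $r$ of length at most $L$. Its distribution $P_z$ chooses $r\in\{0,1\}^L$ uniformly and outputs
$$\big(r,\ z(\emptyset),\ z(r_1),\ z(r_1r_2),\ \dots,\ z(r)\big),$$
padded with zeros to length $3n^2$. This distribution is uniform on $M$ strings. Given any array, we can answer conditional queries and exact probability queries to $P_z$ in time $\mathrm{poly}(n,M)$.

For $\ell\in[L]$, $b\in\{0,1\}$ and $j\in[n]$, *column* $(\ell,b,j)$ consists of the bits $z(rb)_j$ with $r\in\{0,1\}^{\ell-1}$. There are $H=2nL$ columns, which we number in order of increasing $\ell$.

A column is *random* if its bits are independent and uniform. It is *computed* if
$$z(rb)_j=g\big(z(r)_{I_{\ell,b,j}}\big)\qquad\text{for all }r\in\{0,1\}^{\ell-1},$$
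where $I_{\ell,b,j}$ is an independent, uniformly random tuple of $k$ distinct indices.

Let $\mathcal Z_h$ be the law of an array in which $z(\emptyset)$ is uniform, the first $h$ columns are random, and the rest are computed.

For every array in the support of $\mathcal Z_0$, the distribution $P_z$ is a Bayesian network of in-degree at most $2k+1$. The bits of $r$ are uniform roots. The bits of $z(\emptyset)$ and the padding are constant roots. Bit $j$ of layer $\ell$ is a function of $r_\ell$ and of the bits of layer $\ell-1$ indexed by $I_{\ell,0,j}$ and $I_{\ell,1,j}$. Listing the roots and then the layers gives a topological order that does not depend on $z$.

**Step 2: A test for arrays.** Given $z$, run the learner on $P_z$, stopping the learner and its program after $T$ steps each. If the output is an evaluator, let $\tilde P$ be the function it computes. If it is a sampler, let $\tilde P$ be the empirical distribution of $6400M$ of its draws.

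For $r\in\{0,1\}^L$, let $y_r=z(r)_n$, and let $u_r$ be the rest of the corresponding string. Predict $y_r$ by the bit $\sigma$ that maximizes $\tilde P(u_r,\sigma)$, breaking ties towards zero. Accept if at least $3M/4$ predictions are correct.

*Under $\mathcal Z_0$, the test accepts with probability at least $1/2$.* If the prediction at $r$ is wrong, then $\tilde P(u_r,1-y_r)\ge\tilde P(u_r,y_r)$. These two strings have true probabilities $0$ and $1/M$, so together they contribute at least $1/M$ to the error. The pairs for different $r$ are disjoint. The test therefore accepts whenever $\tilde P$ has error at most $1/4$. Rescaling does not affect predictions, so every successful evaluator leads to acceptance.

Now consider a successful sampler with distribution $Q$. Outside the support of $P_z$, the expected empirical mass equals the mass under $Q$. On the $M$ support points, Cauchy–Schwarz bounds the expected $\ell_1$ distance between $\tilde P$ and $Q$ by $\sqrt{M/(6400M)}=1/80$. Thus $\tilde P$ has expected error at most $1/20+1/80=1/16$, and its error exceeds $1/4$ with probability at most $1/4$. Overall, the test accepts with probability at least $\frac23\cdot\frac34=\frac12$.

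*Under $\mathcal Z_H$, the test accepts with probability at most $1/4$.* Fix all entries of $z$ other than the $M$ bits $y_r$. Also fix the coins to be used by a sampler. Each possible program now determines all $M$ predictions, while the bits $y_r$ remain independent and uniform.

By Hoeffding's inequality, a fixed program leads to acceptance with probability at most $e^{-M/8}$. There are fewer than $2^{T+1}$ programs of length at most $T$. Whichever one the learner selects, the acceptance probability is at most $2^{T+1}e^{-T-3}\le1/4$.

**Step 3: A test for labeled examples.** Given $M$ labeled examples in $\{0,1\}^n\times\{0,1\}$, first apply one uniformly random permutation of $[n]$ to all their inputs. Choose $h\in[H]$ uniformly, and let column $h$ be $(\ell,b,j)$. Build an array as follows.

- Use the first $2^{\ell-1}$ inputs as the vectors $z(r)$ with $|r|=\ell-1$, and use their labels as column $h$.
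- Fill the layers before $\ell-1$, and the columns of layer $\ell$ that precede $h$, with uniform bits.
- Make all later columns computed, using fresh tuples.

Run the test of Step 2 on this array.

If the examples are $(x,g(x_I))$ for a fixed $I$, the permutation makes the hidden tuple uniform, and the array has law $\mathcal Z_{h-1}$. If the inputs and labels are independent and uniform, it has law $\mathcal Z_h$. Averaging over $h$ and telescoping, the acceptance probabilities in the two cases differ by at least $1/(4H)$.

**Step 4: Finding a hidden index.** For $0\le i\le n$, let $D_i$ be the law of an example $(x,g(x_I))$ after $x_1,\dots,x_i$ are replaced by fresh uniform bits, with the label unchanged. Let $p_i$ be the acceptance probability of Step 3 on examples from $D_i$.

Since $g$ is balanced, the input and label are independent and uniform under $D_n$. Hence $p_0-p_n\ge1/(4H)$. If $i\notin I$, then $D_i=D_{i-1}$ and $p_i=p_{i-1}$. So some $i\in I$ satisfies $p_{i-1}-p_i\ge1/(4Hk)$.

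With $O(H^2k^2\log n)$ runs for each $i$, we estimate all the $p_i$ within $1/(20Hk)$, with probability at least $2/3$. Output the index with the largest estimated value of $p_{i-1}-p_i$. This value is at most $2/(20Hk)$ for every $i\notin I$ and at least $3/(20Hk)$ for some $i\in I$. The output therefore belongs to $I$. All steps together take time polynomial in $2^k$, $n$ and $T$. ∎

### A.10 Proof of Corollary 2

Fix $d$ and put $k=\lfloor(d-1)/2\rfloor$. A learner as in the statement has complexity $T=O(n^{2c'd})$ on networks with $3n^2$ nodes, and $T\le2^{n-5}$ for large $n$. By Theorem 4, the junta problem for $g_k$ can then be solved in time $O(n^{C(2c'd+1)})$. For $c'=c/(12C)$ and all sufficiently large $d$, this exponent is at most $ck$. This contradicts Assumption 2. ∎
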